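# Fixed Effect Models without Sufficient Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study average treatment effects when treatment is unconfounded within clusters, clusters are small, and the outcome regression varies freely across clusters. Existing $\sqrt n$ methods for this setting condition on the sufficient statistic of an exponential family. We show that sufficiency is not needed. It is enough that the within-cluster densities of covariates and treatment solve a linear system of differential equations whose coefficients are rational in $k$ cluster-specific parameters. This covers exponential families with analytic statistics, random coefficient probit models, Student and Cauchy covariates, and finite mixtures of these. With $2k+2$ units per cluster, bounded weights remove the confounding exactly, and a positively weighted average effect can be estimated at the $\sqrt n$ rate. Under smoothness conditions the same cluster size suffices when the family is unknown. The number $2k+2$ cannot be lowered even when the family is known, and there is a one-parameter analytic family for which no cluster size is enough.

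**Keywords:** fixed effects, clustering, treatment effects, propensity score, incidental parameters, holonomic functions.

## 1 Introduction

Consider a researcher who observes a handful of patients in each of many hospitals and wants to know the effect of a treatment. She believes that patients with the same covariates in the same hospital are comparable. Hospitals differ in whom they admit, in whom they treat, and in how outcomes depend on covariates, so an additive hospital effect is not credible. If the covariates are continuous, no two patients in a hospital share them. She also cannot estimate any hospital's propensity score or outcome regression consistently.

Arkhangelsky and Imbens [2018, 2024], building on Mundlak [1978] and Altonji and Matzkin [2005], found a way forward. If covariates and treatment follow an exponential family within clusters, conditioning on the cluster average of its sufficient statistic removes the confounding exactly, with no model for the outcome. Conditioning cannot be taken much further, since under standard regularity conditions only exponential families have sufficient statistics of fixed dimension. Ben-Michael et al. [2026] name this assumption, and the need to specify the statistic, as the main limitation of the approach.

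In this paper we show that exact adjustment is possible far beyond exponential families. We require only that the within-cluster densities satisfy linear differential equations in the covariates, with coefficients rational in $k$ cluster-specific parameters. This property is preserved by sums and products, and many models used in practice have it. We obtain three results.

1. With $2k+2$ units per cluster, bounded weights identify a positively weighted average effect through an exact moment condition, for every outcome model (Theorems 1 and 2).
2. Under smoothness conditions, a single estimator is $\sqrt n$-consistent and asymptotically normal at that cluster size without being told the family or $k$ (Theorem 3).
3. The size $2k+2$ is sharp, and the assumption cannot be replaced by smoothness and finite dimension of the family (Theorem 4).

The argument starts from the ideal comparison, a second unit in the same cluster with exactly the same covariates. That event has probability zero. However, the joint density of $k+1$ units satisfies partial differential equations that are the same in every cluster. Integrating these equations by parts replaces the exact match with a bounded weighted average over units that are not matched.

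Our weights are moment functions in the sense of functional differencing (Bonhomme [2012]). That literature characterizes such moments and constructs them when they exist (Argañaraz and Escanciano [2025]), and often they do not (Chamberlain [2010], Dhaene and Weidner [2023]). We give an existence theorem for a problem in which each cluster has an infinite-dimensional incidental parameter, its outcome regression. Differential operators were used to eliminate nuisance parameters in curved exponential families by Wijsman [1958] and Linnik [1968]. The counting argument that produces our equations comes from the theory of holonomic functions (Lipshitz [1988], Zeilberger [1990]). By itself it yields only statistics with mean zero. The main new step turns the equations into an unbiased substitute for an exact match. It uses the algebra of Ore [1931] and resembles partial hypoellipticity (Hörmander [1963]).

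## 2 Conditioning versus Weighting

In this section we introduce the notation and restate the problem as one of unbiased estimation.

### 2.1 The Set Up

We observe $n$ clusters with $m$ units each. Except in Section 6.2, $m$ is fixed as $n$ grows. We usually suppress the cluster index $c$. A cluster has an unobserved characteristic $U$ with values in an arbitrary measurable space $\mathcal U$. Unit $i$ has covariates $X_i$ in a connected open set $\mathcal X\subset\mathbb R^d$, a treatment $W_i\in\{0,1\}$, and square integrable potential outcomes $Y_i(0),Y_i(1)$. We observe $Z_i=(X_i,W_i)$ and $Y_i=Y_i(W_i)$, and write $Z=(Z_1,\dots,Z_m)$.

Let $\mathbb E_u$ denote expectation given $U=u$, and let $f_u(x,w)$ be the conditional density of $Z_i$. Define

$$f_u(x):=f_u(x,0)+f_u(x,1),\qquad e_u(x):=\frac{f_u(x,1)}{f_u(x)},\qquad \mu_w(x,u):=\mathbb E_u[Y_i(w)\mid X_i=x].$$

We call the joint distribution of $(U,Z)$ the *design*. The population average effect is generally not identified with fixed $m$, so, as in earlier work, we consider weighted effects

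$$\tau_\omega:=\frac{\mathbb E[\omega(X_1,U)(Y_1(1)-Y_1(0))]}{\mathbb E[\omega(X_1,U)]},$$

where $\omega$ depends only on the design. We call $\tau_\omega$ a *convex effect* if $\omega\ge0$ and $0<\mathbb E[\omega]<\infty$.

### 2.2 Matching and Conditioning

One can compare treated and control units in the same cluster whose covariates lie within a bandwidth of each other. As in Honoré and Kyriazidou [2000], the variance per cluster diverges as the bandwidth shrinks. With very smooth densities the resulting rate can be close to $\sqrt n$, but Theorem 4 shows that smoothness alone does not close the gap.

Arkhangelsky and Imbens [2018] assume instead that $f_u(z)\propto h(z)\exp\{\eta(u)^\top S(z)\}$ with $S$ known. Then $Z$ is independent of $U$ given $\sum_iS(Z_i)$, and units can be compared across clusters with the same value of this sum.

### 2.3 A Ratio Representation of the Propensity Score

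Suppose that $G_0(x)$ and $G_1(x)$ are statistics of $Z_2,\dots,Z_m$ such that, for some function $\rho$,

$$\mathbb E_u[G_1(x)]=\rho(x,u)\,e_u(x),\qquad \mathbb E_u[G_0(x)]=\rho(x,u)\,(1-e_u(x)).\tag{2.1}$$

They may be very noisy, and they may be negative. Define

$$\gamma:=W_1G_0(X_1)-(1-W_1)G_1(X_1),\qquad \omega(x,u):=\rho(x,u)e_u(x)(1-e_u(x)).\tag{2.2}$$

These are the overlap weights of Li et al. [2018], with the two assignment probabilities replaced by $G_0$ and $G_1$.

**Lemma 1.** (Weighting) *Suppose that Assumptions 3.1 and 3.2 below hold, that $G_0$ and $G_1$ are bounded, and that (2.1) holds for almost every $(x,u)$. If $\phi(Y_1(w))$ is integrable, then*

$$\mathbb E[\gamma\,\mathbf 1\{W_1=w\}\phi(Y_1)]=(2w-1)\,\mathbb E[\omega(X_1,U)\phi(Y_1(w))].$$

*In particular $\mathbb E[\gamma W_1]=\mathbb E[\omega]$, and if this is nonzero then $\tau_\omega=\mathbb E[\gamma Y_1]/\mathbb E[\gamma W_1]$.*

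The proof is in Appendix A.

Comment 1: Lemma C1 gives a converse for the designs of Section 5: $\sqrt n$ estimation forces (2.1), with square integrable statistics. The question is therefore when the propensity score is a ratio of two quantities that have unbiased estimators. □

## 3 An Alternative to Sufficient Statistics

### 3.1 Assumptions

**Assumption 3.1.** (Clustered sampling) *Clusters are independent and identically distributed. Given $U$, the vectors $(Y_i(0),Y_i(1),X_i,W_i)$, $i\le m$, are independent and identically distributed.*

**Assumption 3.2.** (Unconfoundedness) $W_i\perp\!\!\!\perp (Y_i(0),Y_i(1))\mid X_i,U$.

The next assumption replaces the exponential family. Analytic means real analytic, and $\partial_i=\partial/\partial x_i$.

**Assumption 3.3.** (Rational differential system) *We have $f_u(x,w)=h(x,w)g_u(x,w)$, where $g_u>0$ and $h$ is measurable and bounded away from zero on compact sets. The functions $g_u(\cdot,0)$ and $g_u(\cdot,1)$ are the first two coordinates of an analytic map $v_u:\mathcal X\to\mathbb R^r$ that satisfies*

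$$q(x,\eta(u))\,\partial_iv_u(x)=M_i(x,\eta(u))\,v_u(x),\qquad i=1,\dots,d.\tag{3.1}$$

*Here $\eta(u)\in\mathbb R^k$. The scalar $q$ and the entries of the matrices $M_i$ are polynomials in $\eta$ with coefficients analytic in $x$, and $q(x,\eta(u))$ is never zero.*

Comment 2: Functions that are coordinates of such a system are closed under sums and products. One takes the direct sum or tensor product of the systems, multiplies the denominators $q$, and pools the parameters. With $s(x)$ analytic, direct differentiation shows that the building blocks include:

- any function of $u$ alone, which adds nothing to $k$;
- the exponential family $\exp\{\eta^\top s(x)\}$;
- the random coefficient probit $\Phi(\eta^\top s(x))$, paired in $v_u$ with $\Phi'(\eta^\top s(x))$;
- the random intercept logit $\eta e^{s(x)}/(1+\eta e^{s(x)})$, with $\eta>0$;
- Student and Cauchy densities with cluster-specific location, scale and degrees of freedom.

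Normalizing constants and mixture weights are therefore free. For instance, any mixture of finitely many fixed analytic densities has $k=0$. The logit with cluster-specific slopes is not on the list, and we make no claim about it unless the joint density has the required form. □

Fix a nonzero $\chi\in C_c^\infty(\mathcal X)$ with $\chi\ge0$. It selects the covariate region of interest and is otherwise arbitrary.

We call a design *smoothly parametrized* if $g_u$ is proportional to $\tilde g_{\theta(u)}$, where $\tilde g_\theta(x,w)$ is jointly analytic in $(\theta,x)$, the parameter ranges over a connected open subset of a Euclidean space, and $\theta(U)$ has a density.

### 3.2 Identification Results

**Theorem 1.** (Unbiased estimation of the density up to scale) *Suppose Assumptions 3.1 and 3.3 hold. For some $j\le k$ there are a statistic $A(x)$ of $j$ units and statistics $B(x,0),B(x,1)$ of $j+1$ units such that*

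$$\mathbb E_u[A(x)]=\Lambda(x,u),\qquad \mathbb E_u[B(x,w)]=\Lambda(x,u)\,g_u(x,w)\tag{3.2}$$

*for all $u$, $w$ and $x\in\operatorname{supp}\chi$. The statistics are bounded uniformly in $x$. They depend on $h$ and the family $\{g_u\}$ but not on the distribution of $U$. Each $\Lambda(\cdot,u)$ is analytic on $\mathcal X$, and at least one is not identically zero.*

Comment 3: A density has no unbiased estimator in the nonparametric model (Rosenblatt [1956]), and the classical parametric constructions use sufficiency (Ghurye and Olkin [1969]). Theorem 1 dispenses with sufficiency at the price of the factor $\Lambda$. This factor does not depend on $w$, so it cancels from the propensity score. □

Now compute $B$ from units $2,\dots,j+2$ and $A$ from units $j+3,\dots,2j+2$. Define $\gamma$ by (2.2) with

$$G_w(x):=\frac{\chi(x)A(x)B(x,w)}{h(x,1-w)}.\tag{3.3}$$

**Theorem 2.** (Exact adjustment) *Suppose Assumptions 3.1–3.3 hold and $m\ge2k+2$. The statistics in Theorem 1 can be chosen so that $\gamma$ is bounded, $\mathbb E[\gamma W_1]>0$, and for every outcome model*

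$$\frac{\mathbb E[\gamma Y_1]}{\mathbb E[\gamma W_1]}=\tau_\omega,\qquad \omega(x,u)=\chi(x)\Lambda(x,u)^2\,\frac{g_u(x,0)g_u(x,1)}{f_u(x)}\ge0.\tag{3.4}$$

*If the design is smoothly parametrized, one choice works for every density of $\theta(U)$, and $\omega(X_1,U)>0$ almost surely on $\{\chi(X_1)>0\}$.*

Both theorems are proved in Appendix A.

Comment 4: The required cluster size does not depend on $d$, on the size $r$ of the system, or on the degrees of the polynomials. No continuity of $\mu_w$ is needed. □

Comment 5: Omitting $A$ from (3.3) still gives (2.1), using only $k+2$ units. The weight $\omega$ then has the sign of $\Lambda$. The other $k$ units serve to square that factor. Section 5 shows that both counts are sharp. □

### 3.3 An Example

Let $X_i$ be uniform on $(0,1)$ and let $e_u(x)=\Phi(\eta_1+\eta_2x)$, with both coefficients specific to the cluster. This is not an exponential family. We have $e_u''=s_ue_u'$, where $s_u(t)=-\eta_2(\eta_1+\eta_2t)$ is affine in $t$. Hence

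$$(y_2-y_1)s_u(t)=(y_2-t)s_u(y_1)+(t-y_1)s_u(y_2).\tag{3.5}$$

Take a nonzero smooth $\lambda\ge0$ with compact support in $\{0<y_1<y_2<1\}$, and write $D_i=\partial/\partial y_i$. Evaluating at $y=(X_3,X_4)$, define

$$A:=W_3W_4\,D_1D_2[(y_2-y_1)\lambda],\qquad \tilde A(t):=-W_3W_4\,D_1D_2[(y_2-t)D_1\lambda+(t-y_1)D_2\lambda].$$

Integration by parts and (3.5) give

$$\mathbb E_u[A]=\Lambda(u):=\iint\lambda(y)(y_2-y_1)e_u'(y_1)e_u'(y_2)\,dy,\qquad \mathbb E_u[\tilde A(t)]=\Lambda(u)s_u(t).$$

Let $K(t)=\zeta(t)|t-x|/2$, where $\zeta\in C_c^\infty(0,1)$ equals one near $\operatorname{supp}\chi$. Integrate both sides of $\int Ke_u''=\int Ks_ue_u'$ by parts. With derivatives of $K$ taken at $t\ne x$, this gives $e_u(x)=-\int[K''+(Ks_u)']e_u$ for $x\in\operatorname{supp}\chi$. Therefore

$$B(x):=-W_2\big[K''(X_2)A+(K\tilde A)'(X_2)\big]$$

has mean $\Lambda(u)e_u(x)$. The weight $\gamma=\chi(X_1)(W_1A-B(X_1))$ identifies $\tau_\omega$ with $\omega=\chi\Lambda e_u(1-e_u)$. Here $\Lambda(u)>0$ whenever $\eta_2\neq0$, so no squaring is needed and four units suffice.

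## 4 Estimating Average Treatment Effects

The proofs for this section are in Appendix B.

### 4.1 A Known Family

If $h$ and the family are known, there is no nuisance function to estimate. Let $\Omega:=\mathbb E[\gamma W_1]$ and $\tilde\tau:=\sum_c\gamma_cY_{c1}/\sum_c\gamma_cW_{c1}$.

**Proposition 1.** (Inference with a known family) *Under the conditions of Theorem 2,*

$$\sqrt n(\tilde\tau-\tau_\omega)\xrightarrow{d}\mathcal N\big(0,\ \mathbb E[\gamma^2(Y_1-\tau_\omega W_1)^2]/\Omega^2\big),$$

*and the sample analog of the variance is consistent. Moreover, $\sqrt n(\tilde\tau-\tau_\omega)$ is bounded in probability uniformly over outcome models with $|Y_i(w)|\le1$.*

### 4.2 An Unknown Family

Now suppose that the researcher knows none of $h$, $g_u$, $q$, $M_i$, $r$ and $k$.

**Assumption 4.1.** (Smoothness)

*(i) Each point of $\mathcal X$ has a complex neighborhood to which all the $g_u(\cdot,w)$ extend holomorphically, with a common bound.*

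*(ii) The functions $h(x,w)$ and $\mu_w(x,u)$ are infinitely differentiable in $x$. They and each of their derivatives are bounded on compact subsets of $\mathcal X$, uniformly in $u$.*

Part (i) holds, for example, if $g_u$ is jointly analytic in $x$ and a parameter that stays in a compact set.

The idea is to use one half of a cluster as an instrument for the other. A linear differential equation holds for the density of the first half in almost every cluster if and only if it holds for certain observable densities. This resembles the use of proxies in Miao et al. [2018], but no completeness condition is required, because the two halves have the same conditional distribution. Vandermeulen and Scott [2019] use a related doubling of the group size for finite mixtures.

It follows that valid weights are given by one of a countable list of formulas in observable densities, and that the validity of each formula can be tested. The estimator $\hat\tau$ takes the first formula that passes the test and inserts kernel density estimates. Appendix B.2 gives the full definition, which depends only on $\mathcal X$, $\chi$ and $m$.

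**Theorem 3.** (Inference with an unknown family) *Suppose Assumptions 3.1–3.3 and 4.1 hold for some $k$ with $2k+2\le m$. Then there are a convex effect $\tau_\omega$, with $\omega$ determined by the design, and a finite $\mathbb V$ such that*

$$\sqrt n(\hat\tau-\tau_\omega)\xrightarrow{d}\mathcal N(0,\mathbb V).$$

*If the design is smoothly parametrized, then $\omega(X_1,U)>0$ almost surely on $\{\chi(X_1)>0\}$.*

Comment 6: The estimand does not change with the sample. One can split the clusters into a fixed number of equal groups and compute $\hat\tau$ in each. If $\mathbb V>0$, the usual $t$ interval based on these independent estimates has asymptotically exact coverage (Ibragimov and Müller [2010]). □

Comment 7: Theorem 3 establishes what is attainable. The limit holds design by design, and we do not claim uniformity over designs. The search over formulas is not meant as a practical algorithm. □

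## 5 The Limits of Small Clusters

Fix a design and reveal it to the researcher. Call an effect *$\sqrt n$-estimable* if, for some estimator, $\sqrt n$ times its error is bounded in probability uniformly over outcome models that satisfy Assumptions 3.1 and 3.2 with $|Y_i(w)|\le1$. For a *constant effect* we consider only outcome models in which $\mu_1-\mu_0$ is constant. If some convex effect is $\sqrt n$-estimable, then so is a constant effect.

In both of the following designs $X_i$ is uniform on $(0,1)$ in every cluster, $U$ is uniform on the stated set, and $1/4<e_u<3/4$:

$$e_u(x)=\frac12+\sum_{i=1}^k\theta_ie^{\eta_ix},\qquad u=(\theta,\eta)\in\Big(-\frac1{12k},\frac1{12k}\Big)^k\times(0,1)^k,\tag{5.1}$$

$$e_u(x)=\frac12+\sum_{i=1}^\infty c_i\,u^{i!}\cos(\pi ix),\qquad c_i=\tfrac14e^{-(i!)^2},\quad u\in(0,1).\tag{5.2}$$

Design (5.1) is smoothly parametrized and satisfies Assumption 3.3 with the given $k\geq 1$. In (5.2) the propensity score is an entire function of $(x,u)$.

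**Theorem 4.** (Sharpness)

*(a) In design (5.1), some convex effect is $\sqrt n$-estimable if and only if $m\ge2k+2$. If $m\le k+1$, not even a constant effect is $\sqrt n$-estimable.*

*(b) In design (5.2), a constant effect is not $\sqrt n$-estimable for any fixed $m$.*

The proof is in Appendix C.

Comment 8: The lower bounds use only outcome regressions of the form $n^{-1/2}\mu$ with $\mu$ a fixed polynomial, so smoothness of the outcome does not help. Part (b) is in the spirit of Mattner [1996], who shows that smooth parametric families can behave like nonparametric ones with respect to unbiased estimation. □

## 6 Extensions

### 6.1 Distributional Effects

Taking $\phi(y)=\mathbf 1\{y\le t\}$ in Lemma 1 identifies the distribution of each potential outcome in the population reweighted by $\omega$. Since $\omega\ge0$, these are probability distributions. Their quantiles, and hence quantile treatment effects, are identified with the same $2k+2$ units.

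### 6.2 Removing the Weights

The researcher does not choose the factor $\Lambda^2$. If it is bounded away from zero, slowly growing clusters remove the weighting. This condition holds in Section 3.3 when $(\eta_1,\eta_2)$ stays in a compact set on which $\eta_2\ne0$.

**Proposition 2.** (Unweighted effects) *Suppose Assumptions 3.1–3.3 hold with $h$ and the family known. Suppose that, on $\operatorname{supp}\chi$, $h$ is bounded and $\Lambda(x,u)^2f_u(x,w)\ge c>0$ for all $u$ and $w$. There is a constant $C_0$ such that, if $m\ge C_0\log n$, the effect $\tau_\chi$ with weight $\chi(x)$ can be estimated with error $O_p(n^{-1/2})$.*

## 7 Conclusion

Exact adjustment for cluster-level confounding does not depend on sufficient statistics. It is available whenever the within-cluster densities solve a rational differential system, and the worst-case cluster size is exactly $2k+2$. Our construction does not control the asymptotic variance, which may be large. Choosing efficiently among valid weights is the main practical question left open.

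## A Identification Results

**Proof of Lemma 1.** Given $U$, the other units are independent of unit 1. By (2.1) and Assumption 3.2,

$$\mathbb E[\gamma W_1\phi(Y_1)\mid X_1,U]=\rho\,(1-e_U)\,e_U\,\mathbb E[\phi(Y_1(1))\mid X_1,U].$$

The case $w=0$ is the same with the opposite sign. Taking $\phi=1$ and $\phi(y)=y$ gives the last claims. □

A *configuration* consists of an integer $j\ge0$, treatment labels $w_1,\dots,w_j$, and a set $J$ of scalar coordinates of $y=(y_1,\dots,y_j)\in\mathcal X^j$ that contains at least one coordinate of each $y_i$. Put

$$H_u(y):=\prod_{i=1}^jg_u(y_i,w_i),$$

and write $D^\alpha$ for derivatives in the coordinates $J$. The configuration is *free* if, for every $N$, there is a point $y$ at which the functions $u\mapsto D^\alpha H_u(y)$, $|\alpha|\le N$, are linearly independent. The empty configuration, with $H_u=1$, is free.

**Lemma A1.** (Counting) *A free configuration has $|J|\le k$.*

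*Proof.* Let $\ell$ bound the degrees in $\eta$ in (3.1). Put $V=v_u(y_1)\otimes\dots\otimes v_u(y_j)$ and $Q=\prod_iq(y_i,\eta)$. Each first derivative $D$ satisfies $Q\,DV=MV$ for a matrix $M$ of degree at most $j\ell$ in $\eta$. For a vector $P$ of polynomials in $\eta$ with analytic coefficients,

$$D(Q^{-s}P^\top V)=Q^{-s-1}\big(Q\,DP-s(DQ)P+M^\top P\big)^\top V.$$

Since $H_u$ is a coordinate of $V$, induction gives $D^\alpha H_u=Q^{-|\alpha|}P_\alpha^\top V$ with $\deg P_\alpha\le j\ell|\alpha|$.

At a fixed $y$, all derivatives of order at most $N$ therefore lie in the span of the functions $Q^{-N}\eta^\beta V_l$ of $u$, with $|\beta|\le j\ell N$ and $l\le r^j$. Freeness implies

$$\binom{N+|J|}{|J|}\le r^j(j\ell N+1)^k\qquad\text{for all }N.$$

Hence $|J|\le k$. □

From now on fix a free configuration with $|J|$ maximal. Then $j\le|J|\le k$. Define

$$F^w_u(x,y):=g_u(x,w)H_u(y).$$

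We reserve $\partial$ for derivatives in $x$. For $w=0,1$, let $\mathcal P^w$ be any collection of analytic functions on $\mathcal X^{j+1}$ such that, for every point $z$ and every differential operator $T$ with constant coefficients,

$$TF_u^w(z)=0\ \text{ for all }u\quad\Longleftrightarrow\quad Tp(z)=0\ \text{ for all }p\in\mathcal P^w.\tag{A.1}$$

For Theorem 1 we may take $\mathcal P^w=\{F^w_u:u\in\mathcal U\}$. Appendix B uses another choice.

Let $\mathcal A$ be the ring generated by $1$ and all partial derivatives, including those of order zero, of members of $\mathcal P^0\cup\mathcal P^1$. It is closed under differentiation. It has no zero divisors, because its elements are analytic on a connected set. Let $\mathcal R$ be the ring of operators $\sum_\alpha a_\alpha(x,y)D^\alpha$ with $a_\alpha\in\mathcal A$. These operators contain no derivatives in $x$.

**Lemma A2.** (Equations common to all clusters) *For each $w$ and each $i\le d$ there are $P_0,\dots,P_\nu\in\mathcal R$, with $P_\nu\ne0$, such that*

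$$\sum_{l=0}^{\nu}P_l\,\partial_i^lF_u^w=0\qquad\text{for all }u.\tag{A.2}$$

*Proof.* Add the unit $(x,w)$ and the coordinate $x_i$ to the configuration. By maximality the result is not free. So for some $N$ the functions $u\mapsto\partial_i^lD^\alpha F^w_u(z)$, $l+|\alpha|\le N$, are linearly dependent at every $z$.

Form the matrix with entries $\partial_i^lD^\alpha p(z)$, with rows indexed by $p\in\mathcal P^w$ and columns by $(l,\alpha)$. By (A.1), its maximal rank $t$ over $z$ is smaller than the number of columns. Choose a $t\times t$ minor that is not identically zero, with the empty minor equal to one, and choose one further column.

The signed $t\times t$ minors of the resulting $t\times(t+1)$ matrix form a nonzero vector with entries in $\mathcal A$. Its inner product with the corresponding entries of any row is a determinant of order $t+1$, which vanishes identically. By (A.1) the same relation holds for every $F_u^w$. Collecting powers of $\partial_i$ gives (A.2). □

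The next fact is classical. We include the short proof.

**Lemma A3.** (Ore condition) *The ring $\mathcal R$ has no zero divisors. If $P,Q\in\mathcal R$ and $P\ne0$, then $Q'Q=P'P$ for some $P',Q'\in\mathcal R$ with $Q'\ne0$. Hence finitely many nonzero elements have a nonzero common left multiple.*

*Proof.* Highest-order parts multiply as polynomials over $\mathcal A$, which gives the first claim. Let $P$ and $Q$ have order at most $s$, and look for $P'$ and $Q'$ of order at most $N$. The equation $Q'Q=P'P$ is a homogeneous linear system over $\mathcal A$, with $2\binom{N+|J|}{|J|}$ unknowns and $\binom{N+s+|J|}{|J|}$ equations. For large $N$ it has a nonzero solution. In that solution $Q'\ne0$, since $Q'=0$ would force $P'=0$. □

Let $\mathcal M^w_s$ be the set of functions of $(u,x,y)$ of the form $\sum_{|\beta|\le s}P_\beta\partial^\beta F^w$, with $P_\beta\in\mathcal R$. It is closed under addition and under the action of $\mathcal R$, and $\partial_i\mathcal M^w_s\subset\mathcal M^w_{s+1}$. Let $s_0$ be $d$ times the largest of the orders $\nu$ in Lemma A2.

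The following lemma is the key step. The order $s_0$ in its conclusion does not depend on $N$.

**Lemma A4.** (Trading derivatives) *For every $N$ there is a nonzero $L\in\mathcal R$ such that $\partial^\sigma(LF^w)\in\mathcal M^w_{s_0}$ for all $|\sigma|\le N$ and both $w$.*

*Proof.* Let $\mathcal T^w$ be the set of $E\in\bigcup_s\mathcal M_s^w$ such that $PE\in\mathcal M^w_{s_0}$ for some nonzero $P\in\mathcal R$. Common left multiples show that $\mathcal T^w$ is closed under addition. It is also closed under $\mathcal R$: if $PE\in\mathcal M^w_{s_0}$ and $Q'Q=P'P$ as in Lemma A3, then $Q'(QE)\in\mathcal M^w_{s_0}$.

We show by induction that $\mathcal M^w_s\subset\mathcal T^w$ for all $s$. This is clear for $s\le s_0$. If $|\beta|=s>s_0$, some $\beta_i$ is at least the corresponding $\nu$. Let $\beta'$ be $\beta$ with its $i$th entry reduced by $\nu$. Applying $\partial^{\beta'}$ to (A.2) gives

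$$P_\nu\partial^\beta F^w\in\mathcal M^w_{s-1}\subset\mathcal T^w.$$

Since $\mathcal R$ has no zero divisors, $\partial^\beta F^w\in\mathcal T^w$. The two closure properties complete this induction.

Now use induction on $N$, starting from $L=1$ for $N=0$. Suppose $L$ works for $N$. By the preceding paragraph and Lemma A3, a single $P\ne0$ satisfies $P\partial^\sigma(LF^w)\in\mathcal M^w_{s_0}$ for all $|\sigma|\le N+1$ and both $w$. For these $\sigma$,

$$\partial^\sigma(PLF^w)=P\,\partial^\sigma(LF^w)+\sum_{0\ne\beta\le\sigma}\binom\sigma\beta P^{(\beta)}\,\partial^{\sigma-\beta}(LF^w),$$

where $P^{(\beta)}\in\mathcal R$ is obtained by applying $\partial^\beta$ to the coefficients of $P$. Every term lies in $\mathcal M^w_{s_0}$. So $PL\neq 0$ works for $N+1$. □

**Proof of Theorem 1.** Fix $\epsilon>0$ with $\operatorname{supp}\chi+[-\epsilon,\epsilon]^d\subset\mathcal X$. Fix a smooth $\zeta$ supported in $[-\epsilon,\epsilon]^d$ with $\zeta(0)=1$. Put $s=s_0+2$. For smooth $\phi$ and $x\in\operatorname{supp}\chi$, integration by parts in each coordinate gives

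$$\phi(x)=\int\prod_{i=1}^d\frac{(-1)^s(t_i)_+^{s-1}}{(s-1)!}\ (\partial_{t_1}\cdots\partial_{t_d})^s\big[\zeta(t)\phi(x+t)\big]\,dt.$$

Expanding the derivative yields, with $N=ds$,

$$\phi(x)=\sum_{|\sigma|\le N}\int K_\sigma(t-x)\,\partial^\sigma\phi(t)\,dt,\tag{A.3}$$

where each $K_\sigma$ has $s_0$ continuous derivatives and is supported in $[-\epsilon,\epsilon]^d$.

Take $L$ from Lemma A4 for this $N$. Then $\partial^\sigma(LF^w_u)=T^w_\sigma F^w_u$, where the operator $T^w_\sigma$ has coefficients in $\mathcal A$, does not depend on $u$, and has order at most $s_0$ in $x$. For $\lambda\in C_c^\infty(\mathcal X^j)$, and with a star denoting the formal adjoint, define

$$a(x,y):=(L^*\lambda)(x,y),\qquad \Lambda(x,u):=\int\lambda\,LH_u\,dy=\int a(x,y)H_u(y)\,dy.$$

If $j=0$, set $\lambda=1$ and omit the integrals over $y$. The function $\Lambda(\cdot,u)$ is analytic.

Since $L$ contains no derivatives in $x$, we have $\int\lambda\,LF_u^w\,dy=\Lambda(x,u)g_u(x,w)$. Apply (A.3) to this function and integrate by parts:

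$$\Lambda(x,u)g_u(x,w)=\iint b(x,w,t,y)F^w_u(t,y)\,dt\,dy,\qquad b:=\sum_\sigma(T^w_\sigma)^*\big[K_\sigma(t-x)\lambda(y)\big].\tag{A.4}$$

The adjoints act on $(t,y)$. At most $s_0$ derivatives fall on $K_\sigma$, so $b$ is continuous and compactly supported for $x\in\operatorname{supp}\chi$.

For units with data $(y_i,w_i')$, $i=1,\dots,j$, and one more unit with data $(t,w')$, set

$$A(x):=a(x,y)\prod_{i=1}^j\frac{\mathbf 1\{w_i'=w_i\}}{h(y_i,w_i)},\qquad B(x,w):=b(x,w,t,y)\,\frac{\mathbf 1\{w'=w\}}{h(t,w)}\prod_{i=1}^j\frac{\mathbf 1\{w_i'=w_i\}}{h(y_i,w_i)}.\tag{A.5}$$

These statistics are bounded and satisfy (3.2).

It remains to choose $\lambda$. Let $N'$ be the order of $L$. By freeness there are values $u_1,u_2,\dots$ such that the square matrix $(D^\alpha H_{u_l}(y))_{l,\,|\alpha|\le N'}$ has a determinant that is not identically zero. By analyticity there is a point $(x,y)$ at which both this determinant and some coefficient of $L$ are nonzero. At that point $LH_{u_l}\ne0$ for some $l$. Any nonzero $\lambda\ge0$ supported close enough to $y$ then gives $\Lambda(x,u_l)\neq0$. □

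**Proof of Theorem 2.** In (3.3), $A$ and $B$ use disjoint sets of units. So (2.1) holds with

$$\rho(x,u)=\frac{\chi(x)\Lambda(x,u)^2f_u(x)}{h(x,0)h(x,1)}.$$

Lemma 1 gives (3.4) once we show that $\mathbb E[\omega]>0$. We use the fact that a nonzero analytic function on a connected open set is nonzero almost everywhere.

In a smoothly parametrized design, $\Lambda(x,u)$ is a nonzero multiple of an analytic function of $(x,\theta(u))$ that is not identically zero. Hence $\Lambda(X_1,U)\ne0$ almost surely, for every density of $\theta(U)$.

For a general design, first discard the null set of $u$ for which $g_u$ lies outside the support of the distribution of $g_U$ in the separable metrizable space $C^\infty(\mathcal X\times\{0,1\})$. Then apply Theorem 1. For fixed $x$, $\Lambda(x,u)$ is a continuous function of $g_u$, so $\Lambda(\cdot,U)\not\equiv0$ with positive probability. On that event $\omega(x,U)>0$ for almost every $x$ with $\chi(x)>0$. □

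## B Inference Results

### B.1 Known Family

**Proof of Proposition 1.** The variables $\gamma_c(Y_{c1}-\tau_\omega W_{c1})$ are independent and identically distributed, with mean zero and finite variance. Also $n^{-1}\sum_c\gamma_cW_{c1}\to\Omega>0$. The central limit theorem and the law of large numbers give the first two claims. Chebyshev's inequality gives the last, because $\gamma$ is bounded and $|\tau_\omega|\le2$. □

**Proof of Proposition 2.** Divide units $2,\dots,m$ into $N=\lfloor(m-1)/(2j+1)\rfloor$ blocks, numbered from zero. From block $i$ compute $T_i(x,w)=h(x,w)A(x)B(x,w)$, using disjoint units for $A$ and $B$. Then $|T_i|\le C$ for some $C>c$, and $t_w:=\mathbb E_u[T_i(x,w)]=\Lambda^2f_u(x,w)\ge c$.

With $\kappa=c/C^2$ we have $\mathbb E_u[(1-\kappa T_i)^2]\le1-c^2/C^2=:\varrho^2$. Define

$$R_w(x):=\big(T_0(x,0)+T_0(x,1)\big)\,\kappa\sum_{l=0}^{N-1}\prod_{i=1}^l\big(1-\kappa T_i(x,w)\big).$$

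By conditional independence of the blocks,

$$\mathbb E_u[R_w^2]^{1/2}\le\frac{2C\kappa}{1-\varrho},\qquad \mathbb E_u[R_w]=\frac{t_0+t_1}{t_w}\big(1-(1-\kappa t_w)^N\big)=\frac{f_u(x)}{f_u(x,w)}+O(\varrho^N).$$

So $\chi(X_1)(2W_1-1)R_{W_1}(X_1)Y_1$ has variance bounded in $m$ and mean $\tau_\chi\mathbb E[\chi(X_1)]+O(\varrho^N)$. Average over clusters and divide by the average of $\chi(X_1)$. For large $C_0$ we have $\varrho^N=O(n^{-1/2})$. □

### B.2 Unknown Family

**Normalization.** By Assumption 4.1(i), $\bar g:=\mathbb E[g_U]$ is positive and analytic. Replace $(h,g_u)$ by $(h\bar g,g_u/\bar g)$. This multiplies $v_u$ by an invertible analytic diagonal matrix that does not depend on $u$. It therefore preserves Assumptions 3.3 and 4.1, with the same $k$, and it preserves smooth parametrization. Now $h$ is the marginal density of $Z_1$.

Discard the same null set as in the proof of Theorem 2. A continuous function of $g_u$ then vanishes for all $u$ if it vanishes almost surely.

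**Observable functions.** Take $j$ with $2j+2\le m$, labels $w_1,\dots,w_j$, and a compact box $O\subset\mathcal X^{j+1}$ with rational corners. Let $\psi$ indicate that units $j+2,\dots,2j+2$ have covariates in $O$ and treatments $(w,w_1,\dots,w_j)$. Define the analytic function

$$p^w_O(z):=\mathbb E\big[F^w_U(z)\,\mathbb E_U[\psi]\big].$$

It is observable. It equals the density of the first $j+1$ units on the event $\psi=1$, at treatments $(w,w_1,\dots,w_j)$, divided by the product of their marginal densities.

**Lemma B1.** (Observable equations) *The collection $\mathcal P^w=\{p_O^w\}_O$ satisfies (A.1).*

*Proof.* Let $\ell(U)=TF^w_U(z)$. Assumption 4.1(i) permits differentiation under the expectation, so $Tp^w_O(z)=\mathbb E[\ell(U)\mathbb E_U[\psi]]$. This gives one implication.

Conversely, suppose this expectation is zero for every box. Since $h>0$, the continuous function $z'\mapsto\mathbb E[\ell(U)F^w_U(z')]$ vanishes identically. Applying $T$ at $z'=z$ gives $\mathbb E[\ell(U)^2]=0$. □

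**Formulas.** Fix a nonzero nonnegative smooth bump function for each rational ball with closure in $\mathcal X^j$. A *formula* consists of $j$, labels as above, and finite expressions

$$a(x,y)=\sum_la_l(x,y)\lambda_l(y),\qquad b(x,w,t,y)=\sum_lb_{lw}(t,y)K_l(t-x)\lambda_l(y),$$

where:

- each $\lambda_l$ is one of the bump functions or one of their derivatives;
- each $K_l$ is a kernel from (A.3), for some $s_0$, or a derivative of order at most $s_0$ of such a kernel;
- each $a_l$ and $b_{lw}$ is a polynomial with integer coefficients in the functions $p^0_O,p^1_O$ and their derivatives.

There are countably many formulas, and we fix an enumeration. Each formula defines $A$, $B$ and $\gamma$ through (A.5), (3.3) and (2.2). It also defines

$$\Delta:=\sum_w\int\chi(x)\,\mathbb E\Big[\big(\mathbb E_U[B(x,w)]-g_U(x,w)\mathbb E_U[A(x)]\big)^2\Big]dx,\qquad\Omega:=\mathbb E[\gamma W_1].$$

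Call the formula *valid* if $\Delta=0$ and $\Omega>0$. By Lemma B1 and the proofs of Theorems 1 and 2, a valid formula exists.

For any valid formula, Lemma 1 gives (3.4) with $\Lambda(x,u)=\mathbb E_u[A(x)]$. In a smoothly parametrized design, the analyticity argument in the proof of Theorem 2 gives $\omega>0$ almost surely on $\{\chi(X_1)>0\}$. Let $\tau_\omega$ be the effect of the first valid formula. The choice of that formula depends only on the design.

Expanding the square expresses $\Delta$ through integrals, over compact sets, of products of $\chi$, $a$, $b$ and $\mathbb E[F^w_U(z)F^w_U(z')]$. The last function is the density of $2j+2$ units divided by the product of their marginal densities.

Thus $\Delta$ and $\gamma$ depend on finitely many functions $\pi$. Each $\pi$ is the density of $X_{1:l}=(X_1,\dots,X_l)$, for some $l\le m$, on an observable event with indicator $\xi$. All of them are infinitely differentiable.

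**The estimator.** For a given formula, let $s$ be $md$ plus the highest order of derivative of a function $\pi$ that it involves. Put $\beta=1/(10(s+2md))$ and $\delta_n=n^{-\beta}$. Estimate each $\pi$ by

$$\hat\pi(t):=\frac1n\sum_c\xi_c\,\delta_n^{-ld}\,\mathcal K\Big(\frac{t-X_{c,1:l}}{\delta_n}\Big),$$

where $\mathcal K$ is a symmetric, smooth, compactly supported kernel of order at least $1/\beta$. Substitute these estimates to obtain $\hat\Delta$ and $\hat\gamma_c$, and let $\hat\Omega=n^{-1}\sum_c\hat\gamma_cW_{c1}$. Reject the formula if $\hat h$ is not positive on the compact sets involved.

Among the first $n$ formulas, select the first with $\hat\Delta\le n^{-1/4}\le\hat\Omega$, and set

$$\hat\tau:=\sum_c\hat\gamma_cY_{c1}\Big/\sum_c\hat\gamma_cW_{c1}.$$

If there is none, set $\hat\tau=0$.

**Proof of Theorem 3.** Steps 3 and 4 follow the linearization of kernel functionals in Newey [1994].

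*Step 1: rates.* Fix a formula. On compact sets, every derivative of $\hat\pi$ has bias $O(1/n)$, and a derivative of order $i$ has variance $O(n^{-1}\delta_n^{-md-2i})$. Apply the Sobolev embedding of $H^{s+md}$ in $C^s$ after multiplying by a cutoff function. On any compact set,

$$\|\hat\pi-\pi\|_{C^s}=O_p(n^{-1/2}\delta_n^{-s-2md})=O_p(n^{-2/5}).\tag{B.1}$$

*Step 2: selection.* By (B.1), $\hat\Delta-\Delta$ and $\hat\Omega-\Omega$ are $O_p(n^{-2/5})$ for each formula. Only finitely many formulas precede the first valid one, and each of them has $\Delta>0$ or $\Omega\le0$. So the first valid formula is selected with probability tending to one. We work with it from now on, and put $\varepsilon=Y_1-\tau_\omega W_1$, so that $\mathbb E[\gamma\varepsilon]=0$.

*Step 3: linearization.* The weight $\gamma$ is a finite sum of terms. Each term is a product of:

- treatment indicators;
- the factors $\chi(X_1)$ and $K_l(X_2-X_1)$, and test functions of the other covariates;
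- a polynomial in values of $1/h$ and of derivatives of the functions $\pi$.

Each such value is taken at a tuple $X_I$ of covariates of distinct units, and $I$ never contains both 1 and 2. Taylor's theorem and (B.1) give, uniformly in $Z$,

$$\hat\gamma-\gamma=\sum_i\Gamma_i(Z)\,\partial^{\alpha_i}(\hat\pi_i-\pi_i)(X_{I_i})+O_p(n^{-4/5}).\tag{B.2}$$

Here the sum is finite, $\partial^{\alpha_i}$ may act on any argument of $\pi_i$, and each $\Gamma_i$ has the same form as $\gamma$.

Consider one summand and drop the index $i$. Point evaluation is uniformly bounded on $H^{md}$. So $\phi\mapsto\Gamma(Z)\varepsilon\,\phi(X_I)$ is a random element of the dual Hilbert space with finite second moment. Its sample mean differs from its expectation by $O_p(n^{-1/2})$ in norm.

Apply this to $\partial^\alpha(\hat\pi-\pi)$ times a cutoff function, which has $H^{md}$ norm $o_p(1)$ by (B.1). We get

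$$\frac1n\sum_c\Gamma(Z_c)\varepsilon_c\,\partial^\alpha(\hat\pi-\pi)(X_{c,I})=\int\nu(t)\,\partial^\alpha(\hat\pi-\pi)(t)\,dt+o_p(n^{-1/2}),\tag{B.3}$$

where $\nu(t)$ is $\mathbb E[\Gamma\varepsilon\mid X_I=t]$ times the density of $X_I$.

*Step 4: the influence function.* By Assumption 4.1, for any treatments $w_1',\dots,w_{2j+2}'$ the function

$$\mathbb E\Big[\big(\mu_{w_1'}(x_1,U)-\tau_\omega w_1'\big)\prod_{i\le 2j+2}f_U(x_i,w_i')\Big]$$

is smooth in the covariates of the $2j+2$ units. Hence $\nu$ is a finite sum of integrals, over the covariates outside $I$, of functions $K_l(x_2-x_1)\Psi$ with $\Psi$ smooth and compactly supported.

At least one of $x_1$ and $x_2$ is integrated out. Changing that variable to $x_2-x_1$ and differentiating under the integral shows that $\nu\in C_c^\infty$.

Put $\tilde\nu=(-1)^{|\alpha|}\partial^\alpha\nu$. Convolution with the rescaled kernel changes $\tilde\nu$ by $O(1/n)$ uniformly. So the integral in (B.3) equals

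$$\int\tilde\nu\,(\hat\pi-\pi)=\frac1n\sum_c\Big(\xi_c\tilde\nu(X_{c,1:l})-\mathbb E[\xi\tilde\nu(X_{1:l})]\Big)+O(1/n).$$

Together with (B.2) and (B.3), this shows that $n^{-1}\sum_c\hat\gamma_c\varepsilon_c$ is an average of independent, identically distributed variables with mean zero and finite variance, up to $o_p(n^{-1/2})$. Dividing by $\hat\Omega\xrightarrow{p}\Omega>0$ completes the proof. □

## C Lower Bounds

Consider design (5.1) or (5.2), and put $\delta_u=e_u-1/2$. Call a function of $u$ *estimable* if it equals $\mathbb E_u[G]$ for a square integrable statistic $G$ of $m-1$ units. Expanding the product of the densities $1/2\pm\delta_u$ shows that every estimable function has the form

$$\sum_{l=0}^{m-1}\int_{(0,1)^l}\beta_l(t)\prod_{i=1}^l\delta_u(t_i)\,dt,\qquad\beta_l\in L^2.\tag{C.1}$$

In particular it is continuous in $u$. The next lemma is a version of the necessary condition of van der Vaart [1991].

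**Lemma C1.** (Necessity of the ratio representation) *If a constant effect is $\sqrt n$-estimable, there are a point $x$ and a function $\rho\not\equiv0$ such that both $\rho(u)$ and $e_u(x)\rho(u)$ are estimable. If a convex effect is $\sqrt n$-estimable, one can take $\rho\ge0$.*

*Proof.* Let $\mathcal V$ be the space of pairs $\mu=(\mu_0,\mu_1)$ of polynomials in $(x,u)$. In the first case restrict it to pairs with $\mu_1-\mu_0$ constant. The effect is a linear functional $\tau(\mu)$ on $\mathcal V$. Let $\|\mu\|_*$ be the $L^2$ norm of $\mathbb E[\mu_{W_1}(X_1,U)\mid Z]$.

For small $t$, let $Y_i(w)\in\{-1,1\}$ have conditional mean $t\mu_w(X_i,U)$. The likelihood ratio of one cluster relative to $t=0$ is

$$\sum_{I\subset\{1,\dots,m\}}t^{|I|}\prod_{i\in I}Y_i\ \ \mathbb E\Big[\prod_{i\in I}\mu_{W_i}(X_i,U)\,\Big|\,Z\Big].$$

The terms are orthogonal under $t=0$, so the $\chi^2$ divergence is $mt^2\|\mu\|_*^2+O(t^4)$. With $n$ clusters and $t=n^{-1/2}$, the divergence tends to $\exp(m\|\mu\|_*^2)-1$.

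Suppose no constant $C$ satisfies $|\tau(\mu)|\le C\|\mu\|_*$ on $\mathcal V$. Then for any $M$ there is a $\mu$ with $\tau(\mu)=3M$ for which the two sample distributions are eventually within $1/2$ in total variation. Any estimator has error above $M/\sqrt n$ with probability at least $1/4$ under one of them. This contradicts $\sqrt n$-estimability.

So such a constant exists. By the Riesz representation theorem there is a square integrable $\gamma(Z)$ with $\tau(\mu)=\mathbb E[\gamma\,\mu_{W_1}(X_1,U)]$ on $\mathcal V$. Finite signed measures on a bounded set are determined by their moments, so

$$\mathbb E[\gamma\mid X_1,U]=0,\qquad \mathbb E[\gamma W_1]=1.$$

For a convex effect we also get $\mathbb E[\gamma W_1\mid X_1,U]=\omega/\mathbb E[\omega]\ge0$.

Write $\gamma$ in the form (2.2) and put $\rho(x,u)=\mathbb E_u[G_0(x)+G_1(x)]$. The density of $Z$ is bounded above and away from zero, so $G_0(x)$ and $G_1(x)$ are square integrable for almost every $x$. The first identity says that $\mathbb E_u[G_1(x)]=e_u(x)\rho(x,u)$ almost everywhere. It follows that $\mathbb E[\gamma W_1\mid X_1,U]=\rho\,e_U(1-e_U)$.

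For almost every $x$, continuity extends the identity, and in the convex case the inequality $\rho\ge0$, to all $u$. Since $\mathbb E[\gamma W_1]=1$, we can choose such an $x$ with $\rho(x,\cdot)\not\equiv0$. □

**Proof of Theorem 4(a).** Proposition 1 shows that $m\ge2k+2$ is sufficient. For necessity take $x$ and $\rho$ from Lemma C1.

We first show that $\rho=0$ whenever some $\theta_i=0$. At $\theta_i=0$, neither $\delta_u$ nor $\rho(u)$ depends on $\eta_i$. By (C.1), the derivative in $\theta_i$ of any estimable function at such a point has the form $\int_0^1\beta(t)e^{\eta_it}dt$, with $\beta$ integrable and not depending on $\eta_i$.

Apply this to both terms on the right side of

$$\rho(u)\,e^{\eta_ix}=\frac{\partial}{\partial\theta_i}\big[e_u(x)\rho(u)\big]-e_u(x)\frac{\partial\rho(u)}{\partial\theta_i},$$

and let $\eta_i$ vary over $(0,1)$. A point mass of size $\rho(u)$ at $x$ then has the same Laplace transform as an absolutely continuous signed measure on $[0,1]$. The transforms are entire and determine the measures, so $\rho(u)=0$.

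Now fix $\eta$ such that $\rho(\cdot,\eta)\not\equiv0$. By (C.1), both $\rho$ and $e_u(x)\rho$ are polynomials in $\theta$ of degree at most $m-1$. The factor $e_u(x)$ has degree exactly one, so $\rho$ has degree at most $m-2$.

We have shown that $\theta_1\cdots\theta_k$ divides $\rho$, so $m\ge k+2$. If $\rho\ge0$, its derivative in $\theta_i$ also vanishes on $\theta_i=0$. Then $(\theta_1\cdots\theta_k)^2$ divides $\rho$, so $m\ge2k+2$. □

**Proof of Theorem 4(b).** By (C.1), an estimable function $R$ is an absolutely convergent series of terms

$$\hat\beta_l(i_1,\dots,i_l)\,c_{i_1}\cdots c_{i_l}\,u^{i_1!+\dots+i_l!},\qquad l\le m-1.$$

The $\hat\beta_l$ are cosine coefficients, so they tend to zero as the largest index grows. Write $R_{[s]}$ for the coefficient of $u^s$, and fix an integer $\ell\ge0$. As $i\to\infty$, two facts hold.

1. $R_{[s]}=0$ if $(m-1)(i-1)!<s<i!$, because no sum of at most $m-1$ factorials lies in this range.
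2. $R_{[i!+s]}=o(c_i)$ for $0\le s\le\ell$. Indeed, for large $i$ a sum of at most $m-1$ factorials that equals $i!+s$ consists of $i!$ and factorials adding up to $s$. The number of such sums is bounded in $i$.

Suppose $\rho$ and $R=e_u(x)\rho$ are both estimable. For large $i$,

$$R_{[i!+\ell]}=\tfrac12\rho_{[i!+\ell]}+\sum_{i'<i}c_{i'}\cos(\pi i'x)\,\rho_{[i!+\ell-i'!]}+c_i\cos(\pi ix)\,\rho_{[\ell]}.$$

By the second fact, the left side, the first term on the right, and the finitely many summands with $i'!\le\ell$ are all $o(c_i)$. By the first fact, the remaining summands vanish once $i>m$. Therefore $\cos(\pi ix)\rho_{[\ell]}\to0$.

The identity $\cos(2\pi ix)=2\cos^2(\pi ix)-1$ shows that $\cos(\pi ix)$ does not tend to zero. Hence $\rho_{[\ell]}=0$. Since $\ell$ was arbitrary, $\rho\equiv0$, and Lemma C1 gives the result. □
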